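# WHICH NORM IS MINIMIZED BY ALGORITHMS WITHOUT PROJECTION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Liou and Yao found the minimum norm common solution of a fixed point problem and a monotone inclusion in Hilbert space by two algorithms in which the norm never appears. We ask what these algorithms find when their hypotheses hold for two different norms. For the norms of $L^p$ and $L^q$, $1<p<q<\infty$, of functions or of Schatten class operators, the limit is the solution of least $L^2$ norm whenever some solution lies in $L^2$. This holds even when $2\notin[p,q]$, and it fails for a single exponent $p\ne2$. The solution set is then the range of a retraction that is nonexpansive in every $L^r$, and we characterize the sets that occur. For two equivalent Hilbert norms, the solution set splits along the spectral projections of the operator relating them. For any two smooth, strictly convex norms on $\mathbb R^n$, we decide exactly when the limit has least Euclidean norm in all problems whose solution set contains no line. Applications to metric projections and polyhedra are given.

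*2020 Mathematics Subject Classification.* 47H09, 47H06, 47J25, 46B04.

*Key words and phrases.* Minimum norm solution, nonexpansive retraction, accretive operator, resolvent, extrapolation, Schatten class.

## 1. Introduction

When a problem has many solutions, one usually asks for the smallest. If the solution set $\Omega$ is a nonempty closed convex subset of a Hilbert space, this is the least squares solution $P_\Omega(0)$, where $P_\Omega$ is the metric projection. It depends on the inner product, and so does any method that computes projections.

Building on Takahashi, Takahashi and Toyoda [15], Yao, Liou and Yao [16] gave two methods that call only on the operators of the problem. Below, $F(S)$ is the fixed point set of $S$ and $J^B_\lambda=(I+\lambda B)^{-1}$.

**Theorem 1.1** ([16]). *Let $C$ be a closed convex subset of a real Hilbert space $H$. Suppose that $S:C\to C$ is nonexpansive, $A:C\to H$ is $\alpha$-inverse strongly monotone, $B$ is maximal monotone with $\operatorname{dom}B\subset C$, and $\Omega=F(S)\cap(A+B)^{-1}0\ne\emptyset$. For $0<\lambda<2\alpha$, the net*
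$$x_t=SJ^B_\lambda\big((1-t)x_t-\lambda Ax_t\big),\qquad 0<t<1-\tfrac{\lambda}{2\alpha},\tag{1.1}$$
*converges strongly to $P_\Omega(0)$ as $t\to0+$. So does the sequence*
$$x_{n+1}=\beta_nx_n+(1-\beta_n)SJ^B_{\lambda_n}\big((1-\alpha_n)x_n-\lambda_nAx_n\big),\qquad x_0\in C,\tag{1.2}$$
*if $\lambda_{n+1}-\lambda_n\to0$ and $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ satisfy*

(i) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(ii) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;

(iii) $\lambda_n/(1-\alpha_n)\in[a,b]$ *for some* $[a,b]\subset(0,2\alpha)$.

**Remark 1.2.** Formulas (1.1) and (1.2) contain no norm. If the hypotheses hold for two inner products, the same limit must therefore be minimal for both. The mapping $S$ alone cannot explain this, since the identity of an arbitrary $C$ is nonexpansive in every norm. The explanation involves the assumption $\operatorname{dom}B\subset C$, by which the resolvent takes over the role of the projection in [16].

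**Remark 1.3.** In uniformly convex and uniformly smooth Banach spaces, methods of this type converge to the value of a sunny nonexpansive retraction; see [6, 10, 12]. That value need not have minimum norm. In $\ell^p$, $p\neq2$, it may minimize neither the $\ell^p$ norm nor the $\ell^2$ norm (Remark 3.6).

**Remark 1.4.** Rigidity of linear contractive projections goes back to Andô [2]. On a finite measure space, a contractive projection of $L^p$, $1<p<\infty$, $p\ne2$, that fixes the constants is a conditional expectation, and so is contractive for every exponent. See also [5], and [3] for Schatten classes. Davis and Enflo [9] described nonlinear contractive retracts of $\ell^p$, for one exponent, by inequalities in two coordinates. Mappings that are nonexpansive for all exponents underlie the theories of Bénilan and Crandall [4] and of Cipriani and Grillo [8], where truncations play a central role. In those theories one starts from the endpoint exponents and obtains the others by interpolation.

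These remarks lead to our question. *If the hypotheses of Theorem 1.1 hold for two different norms, which solution do (1.1) and (1.2) select, and what can the solution set be?*

For two exponents $1<p<q<\infty$, however close, we show that the algorithms select the least squares solution, provided that $\Omega$ meets $L^2$. For example, hypotheses in $L^3$ and $L^4$ produce the solution of least $L^2$ norm, although $S$ need not be nonexpansive in $L^2$. The reason is an extrapolation property: the limit retraction is nonexpansive in every $L^r$, $1\le r\le\infty$ (Theorem 3.2). The proof uses no classification of retracts, and it applies equally to real functions, complex functions and Schatten classes.

We then characterize the solution sets for two exponents (Theorem 3.3) and for two equivalent Hilbert norms (Theorem 3.4). For arbitrary smooth, strictly convex norms on $\mathbb R^n$ and solution sets without lines, we reduce the question to a condition on the critical points of the quotient of the norms (Theorem 3.5). We do not treat hypotheses at the endpoints $p=1$ or $q=\infty$.

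## 2. Preliminaries

Let $X$ be a real vector space with two uniformly convex and uniformly smooth norms $N_0,N_1$. We assume that $X$ is complete for
$$\|x\|=\big(N_0(x)^2+N_1(x)^2\big)^{1/2}.$$
Then $(X,\|\cdot\|)$ is uniformly convex and uniformly smooth. Its normalized duality mapping $j$ is uniformly continuous on bounded sets.

Fix $p_0,p_1>1$, and let $j_i:X\to X^*$ be the derivative of $N_i^{p_i}/p_i$. It is continuous, odd and positively homogeneous of degree $p_i-1$, and
$$\langle x,j_ix\rangle=N_i(x)^{p_i},\qquad \langle y,j_ix\rangle\le N_i(y)N_i(x)^{p_i-1}.$$

A mapping is *doubly nonexpansive* if it is nonexpansive for both $N_0$ and $N_1$. A *double retract* is the range of a doubly nonexpansive retraction defined on $X$. Our hypotheses are the following.

- (A1) $C\subset X$ is closed and convex, and $S:C\to C$ is doubly nonexpansive.
- (A2) $A:C\to X$, and $I-2\alpha A$ is doubly nonexpansive for some $\alpha>0$.
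- (A3) $\operatorname{dom}B\subset C$, and each $J_\lambda=J^B_\lambda$, $\lambda>0$, is a doubly nonexpansive mapping defined on all of $X$.
- (A4) $\Omega=F(S)\cap(A+B)^{-1}0\ne\emptyset$.

When $N_0=N_1$ is a Hilbert norm, these are exactly the operator hypotheses of Theorem 1.1. The resolvent identity $J_\lambda x=J_{\lambda/2}((x+J_\lambda x)/2)$ gives
$$\|J_\lambda x-J_\lambda y\|\le\tfrac12\|(x-y)+(J_\lambda x-J_\lambda y)\|.\tag{2.1}$$

Our main example is $X=L^p\cap L^q$, $1<p<q<\infty$, with $N_0=\|\cdot\|_p$, $N_1=\|\cdot\|_q$, $p_0=p$ and $p_1=q$. Throughout, $L^r$ denotes either

- the real or complex Lebesgue space of a $\sigma$-finite measure, with $\langle x,y\rangle=\operatorname{Re}\int x\bar y$; or
- the Schatten class on a Hilbert space, with $\langle x,y\rangle=\operatorname{Re}\operatorname{tr}(xy^*)$ and with $\|\cdot\|_\infty$ the operator norm.

For uniform convexity and smoothness in the second case, see [11]. We put $\|x\|_r=\infty$ if $x\notin L^r$.

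Let $x=v|x|$ be the polar decomposition. Let $\nu_x$ be the distribution of $|x|$ on $(0,\infty)$; for an operator, it counts the singular values. For Borel $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$, put $\psi[x]=v\psi(|x|)$. Then
$$\|\psi[x]-\eta[x]\|_r^r=\int|\psi-\eta|^r\,d\nu_x,\qquad \langle\psi[x],\eta[x]\rangle=\int\psi\eta\,d\nu_x,\qquad \psi[\eta[x]]=(\psi\circ\eta)[x].$$
In particular, if $x\in L^r$ with $r<\infty$, $\psi_n\to\psi$ pointwise and $\psi_n(s)\le Ms$, then $\psi_n[x]\to\psi[x]$ in $L^r$. We refer to this as dominated convergence. The derivative of $\|\cdot\|_r^r/r$ at $x$ is $v|x|^{r-1}$.

For $k,l>0$ we use the functions
$$\chi_k=1_{[k,\infty)},\qquad \tau_k(s)=\min\{s,k\},\qquad \psi_{k,l}(s)=\min\{(s-k)_+,l\}.$$
For $1<r<\infty$, the truncation $\tau_k[x]$ is the unique point of $\{e\in L^r:\|e\|_\infty\le k\}$ nearest to $x\in L^r$. Indeed, the derivative $g$ of $\|\cdot\|^r_r/r$ at $x-\tau_k[x]$ satisfies $\langle e,g\rangle\le k\|g\|_1=\langle\tau_k[x],g\rangle$ on this set.

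The first lemma is a standard form of uniform convexity.

**Lemma 2.1.** *Let $\{u_n\},\{v_n\}\subset X$ be bounded, and let $\theta_n\in[\delta,1-\delta]$ with $\delta>0$. If $\|v_n\|\le\|u_n\|+o(1)$ and $\|(1-\theta_n)u_n+\theta_nv_n\|\ge\|u_n\|-o(1)$, then $u_n-v_n\to0$.*

**Lemma 2.2** ([14]). *Let $s_n\ge0$, $\gamma_n\in(0,1)$, $\sum_n\gamma_n=\infty$ and $s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\delta_n$. Suppose that $\limsup_k\delta_{n_k}\le0$ along every subsequence with $\liminf_k(s_{n_k+1}-s_{n_k})\ge0$. Then $s_n\to0$.*

The next lemma is the theory of sunny nonexpansive retractions [6, 12], read in both norms.

**Lemma 2.3.** *Let $T:X\to X$ be doubly nonexpansive with $F=F(T)\ne\emptyset$. Then $F$ is closed and convex, and there is a doubly nonexpansive retraction $Q=Q_F$ of $X$ onto $F$ such that*
$$\langle u-Qu,\;j_i(y-Qu)\rangle\le0\qquad(u\in X,\ y\in F,\ i=0,1).\tag{2.2}$$
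*For either value of $i$, the point $Qu\in F$ is determined by (2.2). If $\{x_n\}$ is bounded and $x_n-Tx_n\to0$, then*
$$\limsup_n\,\langle u-Qu,\;j(x_n-Qu)\rangle\le0.\tag{2.3}$$

*Proof.* The set $F$ is closed, and it is convex because $X$ is strictly convex. By Reich's theorem [12], the solution $y_t$ of $y_t=tu+(1-t)Ty_t$ converges strongly, as $t\to0+$, to a point $Qu\in F$. Each mapping $u\mapsto y_t$ is doubly nonexpansive and fixes $F$, so the same is true of $Q$.

Pairing $y_t-x=t(u-x)+(1-t)(Ty_t-x)$ with $j_i(y_t-x)$ gives
$$t\langle u-y_t,j_i(x-y_t)\rangle\le N_i(Tx-x)\,N_i(x-y_t)^{p_i-1}.$$
Taking $x\in F$ and letting $t\to0$ proves (2.2). The same inequality holds for $\|\cdot\|$ and $j$, with exponent $2$. Taking $x=x_n$, then $n\to\infty$, and then $t\to0$ proves (2.3).

If $z$ and $z'$ both satisfy (2.2) in place of $Qu$, addition gives $N_i(z-z')^{p_i}\le0$. □

For a closed convex set $F$ and $z\in F$, let $D_z=\overline{\bigcup_{n\ge1}n(F-z)}$ be the tangent cone. By homogeneity and continuity, (2.2) yields
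$$\langle u-Qu,\;j_id\rangle\le0\qquad(d\in D_{Qu},\ i=0,1).\tag{2.4}$$

The following lemma is where the two norms interact. It is a nonlinear relative of Andô's observation [2, Lemma 1] that the duality mapping carries the range of a contractive projection onto the range of its adjoint.

**Lemma 2.4.** *Let $F$ be a double retract, $z\in F$ and $d\in D_z$. If $v\in X$ satisfies*
$$j_0v+j_1v=2j_id$$
*for $i=0$ or for $i=1$, then $v\in D_z$.*

*Proof.* We may assume $z=0$. Put $w_n=nQ_F(v/n)\in D_0$. Both norms of $w_n$ are at most those of $v$. Hence a subsequence converges weakly to some $w\in D_0$ with $N_0(w)\le N_0(v)$ and $N_1(w)\le N_1(v)$.

By (2.2),
$$\langle v-w_n,\;j_i(y-w_n/n)\rangle\le0\qquad(y\in F).$$
Since $w_n/n\to0$, we obtain $\langle v-w,j_iy\rangle\le0$ for $y\in F$, and so for $y\in D_0$. Taking $y=d$ gives $\langle w-v,j_0v+j_1v\rangle\ge0$.

The function $\rho=N_0^{p_0}/p_0+N_1^{p_1}/p_1$ is strictly convex. If $w\ne v$, then
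$$\rho(w)>\rho(v)+\langle w-v,j_0v+j_1v\rangle\ge\rho(v),$$
which is impossible. Thus $v=w\in D_0$. □

The last lemma follows a familiar argument for complete contractions; compare [4].

**Lemma 2.5.** *Let $Z$ be $L^p\cap L^q$ or $L^2$, and let $R$ be a retraction of $Z$ onto $F$ such that*
$$\langle u-Ru,\;\chi_k[y-Ru]\rangle\le0\qquad(u\in Z,\ y\in F,\ k>0).\tag{2.5}$$
*Then $R$ is nonexpansive for $\|\cdot\|_r$ for all $1\le r\le\infty$, and*
$$\|u-Ru\|_2^2+\|y-Ru\|_2^2\le\|u-y\|_2^2\qquad(u\in Z,\ y\in F).$$

*Proof.* Put $\Phi_k(x)=\|x-\tau_k[x]\|_1=\int(s-k)_+\,d\nu_x(s)$. Let $w=u-u'$, $d=Ru-Ru'$ and $e=\chi_k[d]$. Adding two instances of (2.5) gives $\langle d,e\rangle\le\langle w,e\rangle$. Writing $w=\tau_k[w]+(w-\tau_k[w])$ and using Hölder's inequality, we get
$$\Phi_k(d)=\langle d,e\rangle-k\|e\|_1\le\langle w,e\rangle-k\|e\|_1\le\Phi_k(w).$$
For $1<r<\infty$ we have $\|x\|_r^r=r(r-1)\int_0^\infty\Phi_k(x)k^{r-2}\,dk$, so $\|d\|_r\le\|w\|_r$. For $r=1$, let $k\to0$. For $r=\infty$, take $k>\|w\|_\infty$.

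Now suppose $u-y\in L^2$. By the first part, $y-Ru\in L^2$, and hence $u-Ru\in L^2$. The sums $\frac1n\sum_{m=1}^{n^2}\chi_{m/n}[y-Ru]$ tend to $y-Ru$ in $L^2$ by dominated convergence. Thus $\langle u-Ru,y-Ru\rangle\le0$, which gives the last assertion. □

## 3. Main results

We first show that the algorithms converge under (A1)–(A4). The techniques in this step are standard; compare [7, 10, 14]. The identification of the limit begins with Theorem 3.2.

**Theorem 3.1.** *Assume (A1)–(A4). Then $\Omega$ is a double retract. The net (1.1), with $0<\lambda<2\alpha$, and the sequence (1.2), under conditions (i)–(iii), converge in $X$ to $Q_\Omega0$. Conversely, every double retract is the solution set of some problem satisfying (A1)–(A4).*

*Proof.* For the converse, take $C=X$, $A=B=0$, and let $S$ be the retraction.

The mapping $V_\mu=I-\mu A$ is doubly nonexpansive for $0\le\mu\le2\alpha$. In particular, (1.1) is the fixed point equation of a strict contraction of $C$. Fix $z\in\Omega$, so that $z=J_\lambda(z-\lambda Az)$ for all $\lambda>0$. For $x\in C$, $0\le t<1$ and $\lambda=(1-t)\mu$ with $0<\mu\le2\alpha$, put
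$$w=J_\lambda\big((1-t)x-\lambda Ax\big),\qquad v=(1-t)(V_\mu x-V_\mu z)-tz.$$
Since $v=(1-t)x-\lambda Ax-(z-\lambda Az)$, we have
$$\|Sw-z\|\le\|w-z\|\le\|v\|\le(1-t)\|V_\mu x-V_\mu z\|+t\|z\|\le(1-t)\|x-z\|+t\|z\|.\tag{3.1}$$
It follows that both algorithms are bounded. Pairing $v$ with $jv$ gives
$$\|v\|^2\le(1-t)\|x-z\|\,\|v\|+t\langle-z,jv\rangle.\tag{3.2}$$

*Step 1.* Fix $[a,b]\subset(0,2\alpha)$ and put $Ux=J_a(x-aAz)$ for $x\in X$. Let $\{x_n\}\subset C$ be bounded, $t_n\to0$ and $\mu_n\in[a,b]$, with corresponding $\lambda_n,w_n,v_n$. Suppose that $x_n-Sw_n\to0$. We claim that
$$Ax_n\to Az,\qquad v_n-(x_n-z)\to0,\qquad x_n-Sx_n\to0,\qquad x_n-Ux_n\to0.\tag{3.3}$$

All terms in (3.1) now differ by $o(1)$. Apply Lemma 2.1 to $x_n-z$ and $V_{2\alpha}x_n-V_{2\alpha}z$, with $\theta_n=\mu_n/(2\alpha)$. This gives the first limit, and the second follows.

By (2.1) and Lemma 2.1, $v_n-(w_n-z)\to0$. Hence $x_n-w_n\to0$, which gives the third limit. Finally,
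$$b_n=\lambda_n^{-1}\big((1-t_n)x_n-\lambda_nAx_n-w_n\big)\in Bw_n$$
tends to $-Az$, and $w_n=J_a(w_n+ab_n)$. This gives the fourth limit.

*Step 2.* Because $\operatorname{dom}B\subset C$, the mapping $T=SJ_aV_aU$ is defined on all of $X$. It is doubly nonexpansive. We show that $F(T)=\Omega$.

If $x\in\Omega$, then Step 1 with $x_n=x$, $t_n=0$ and $\mu_n=a$ gives $Ux=x$, so $Tx=x$. Conversely, let $Tx=x$. Then $\|x-z\|\le\|Ux-z\|$, so (2.1) and strict convexity give $Ux=x$. Thus $x=SJ_aV_ax$, and Step 1 gives $Sx=x$ and $Ax=Az$. Hence $x=Ux=J_a(x-aAx)$, and $x\in\Omega$.

By Lemma 2.3, $\Omega$ is a double retract. From now on take $z=Q_\Omega0$. In the situation of Step 1, (3.3) implies $x_n-Tx_n\to0$. By (2.3) and (3.3),
$$\limsup_n\,\langle-z,jv_n\rangle\le0.\tag{3.4}$$

*Step 3.* For the net, $x_t=Sw_t$, so $\|x_t-z\|\le\|v_t\|$. Then (3.2) gives $\|v_t\|^2\le\langle-z,jv_t\rangle$. Applying (3.4) along any sequence $t_n\to0$ shows that $x_t\to z$.

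For the sequence, take $t_n=\alpha_n$ and $s_n=\|x_n-z\|^2$. Inequality (3.2) implies $\|v_n\|^2\le(1-\alpha_n)s_n+2\alpha_n\langle-z,jv_n\rangle$. Therefore
$$s_{n+1}\le(1-\gamma_n)s_n+2\gamma_n\langle-z,jv_n\rangle,\qquad\gamma_n=(1-\beta_n)\alpha_n.$$
Consider a subsequence along which $\liminf(s_{n+1}-s_n)\ge0$. By (3.1) and (ii), Lemma 2.1 applies along it to $x_n-z$ and $Sw_n-z$, and gives $x_n-Sw_n\to0$. So (3.4) holds along this subsequence. Lemma 2.2 completes the proof. □

We now come to the principal result.

**Theorem 3.2.** *Let $X=L^p\cap L^q$, $1<p<q<\infty$, and assume (A1)–(A4). Then $Q=Q_\Omega$ satisfies*
$$\|Qx-Qy\|_r\le\|x-y\|_r\qquad(x,y\in X,\ 1\le r\le\infty)$$
*and*
$$\|u-Qu\|_2^2+\|y-Qu\|_2^2\le\|u-y\|_2^2\qquad(u\in X,\ y\in\Omega).$$
*In particular, if $\Omega\cap L^2\ne\emptyset$, then the algorithms of Theorem 3.1 converge in $L^p$ and in $L^q$ to the unique element of $\Omega$ of least $L^2$ norm.*

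*Proof.* Let $D$ be a tangent cone of $\Omega$. We show that
$$d\in D\ \Longrightarrow\ \chi_k[d]\in D\qquad(k>0).\tag{3.5}$$

Put $\phi(s)=(s^{p-1}+s^{q-1})/2$, and define increasing homeomorphisms of $[0,\infty)$ by
$$f(s)=\phi^{-1}(s^{q-1}),\qquad g(s)=\phi^{-1}(s^{p-1}).$$
Both fix $0$ and $1$. Moreover, $f(s)<s$ for $0<s<1$, and $g(s)<s$ for $s>1$. With $c=2^{1/(p-1)}$ we have $\phi(cs)\ge s^{p-1}+s^{q-1}$, so
$$f(s)\le cs,\qquad g(s)\le cs.$$
Thus $f[d],g[d]\in X$ for $d\in X$. By the definitions of $f$ and $g$,
$$(j_0+j_1)f[d]=2j_1d,\qquad (j_0+j_1)g[d]=2j_0d.$$
By Lemma 2.4, $D$ is invariant under $f[\cdot]$ and $g[\cdot]$. Hence it is invariant under $h_n[\cdot]$, where $h_n=g^n\circ f^n$ and the powers denote iterates. We claim that $h_n\to\chi_1$ pointwise, with a common linear bound.

Since $f(s)^{p-1}\le2s^{q-1}$ and $g(s)^{q-1}\le2s^{p-1}$, there is $M>1$ such that
$$f(s)\le\frac{s}{2c}\quad(s\le1/M),\qquad g(s)\le\frac{s}{2c}\quad(s\ge M).$$

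Let $s<1$. Then $f^n(s)\downarrow0$, so $f^n(s)=O((2c)^{-n})$ and $h_n(s)\le c^nf^n(s)\to0$. Also, $h_n(s)\le s$ for $s\le1/M$, and $h_n(s)\le1\le Ms$ for $1/M\le s<1$.

Let $s\ge1$. For all $\sigma\ge0$ we have $g(\sigma)\le\max\{M,\sigma/(2c)\}$. By induction, for $0\le m\le n$,
$$g^{n-m}(f^n(s))\le\max\{M,(2c)^m2^{-n}s\}.$$
Taking $m=0$ gives $1\le h_n(s)\le Ms$. For fixed $m$, the right side equals $M$ when $n$ is large, so $\limsup_nh_n(s)\le g^m(M)$. Since $g^m(M)\downarrow1$, we get $h_n(s)\to1$.

The claim is proved. Dominated convergence gives $\chi_1[d]\in D$ for $d\in D$. Since $\chi_k[d]=\chi_1[d/k]$, (3.5) follows.

Finally, $j_0(\chi_k[d])=\chi_k[d]$. Applying (2.4) to $\chi_k[y-Qu]\in D_{Qu}$ gives (2.5) for $R=Q$. Lemma 2.5 proves both inequalities. The last assertion follows by taking $u=0$. □

The next theorem shows that the possible solution sets are described by one condition, which does not involve the exponents.

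**Theorem 3.3.** *Let $X=L^p\cap L^q$, $1<p<q<\infty$. A nonempty closed convex set $F\subset X$ is the solution set of a problem satisfying (A1)–(A4) if and only if*
$$x+\tau_k[y-x]\in F\qquad(x,y\in F,\ k>0).\tag{3.6}$$

*Proof.* Let $F$ be a solution set. Put $d=y-x$, $m=x+\tau_k[d]$ and $e=Q_Fm-x$. By Theorem 3.2,
$$\|e\|_\infty\le\|m-x\|_\infty\le k,\qquad \|d-e\|_p\le\|y-m\|_p=\|d-\tau_k[d]\|_p.$$
The nearest point property of truncation gives $e=\tau_k[d]$. Thus $m=Q_Fm\in F$.

Conversely, assume (3.6). By translation we may suppose $0\in F$. Interchanging $x$ and $y$ shows that $x+d-\tau_k[d]\in F$, where $d=y-x$. A second application of (3.6) gives
$$x+\psi_{k,l}[y-x]\in F\qquad(x,y\in F,\ k,l>0).\tag{3.7}$$
Put $Y=L^1\cap L^\infty$. Taking $x=0$ in (3.7) shows that $F\cap Y$ is dense in $F$.

Let $F_2$ be the closure of $F\cap Y$ in $L^2$, and let $P$ be the metric projection of $L^2$ onto $F_2$. The mapping $\tau_k[\cdot]$ is a metric projection in $L^2$, so it is continuous there. Hence $F_2$ satisfies (3.6), and therefore (3.7). For $u\in L^2$, $y\in F_2$ and $0<\varepsilon<k$, it follows that
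$$\langle u-Pu,\;\varepsilon^{-1}\psi_{k-\varepsilon,\varepsilon}[y-Pu]\rangle\le0.$$
The functions $\varepsilon^{-1}\psi_{k-\varepsilon,\varepsilon}$ are bounded by $s/k$ and tend to $\chi_k$ as $\varepsilon\to0$. So $P$ satisfies (2.5), and it is nonexpansive for every $\|\cdot\|_r$. Since $P0=0$, it maps $Y$ into $F_2\cap Y$.

We check that $F_2\cap Y\subset F$. Let $y\in F_2\cap Y$, and choose $y_n\in F\cap Y$ with $y_n\to y$ in $L^2$. The elements $\psi_{k,l}[y_n]\in F$ tend to $\psi_{k,l}[y]$ in $L^2$. They are bounded in $L^\infty$ by $l$ and in $L^1$ by $\sup_n\|y_n\|_2^2/k$. By Hölder's inequality they converge in $X$, so $\psi_{k,l}[y]\in F$. Letting $k\to0$ and $l\to\infty$ gives $y\in F$.

Since $Y$ is dense in $X$, $P|_Y$ extends to a doubly nonexpansive mapping $X\to F$. The extension fixes $F\cap Y$, and hence $F$. Theorem 3.1 now applies. □

We return to the Hilbert space situation of Remark 1.2.

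**Theorem 3.4.** *Let $X$ be a real Hilbert space with norm $N_0$. Let $N_1(x)^2=\langle Gx,x\rangle$, where $G$ is bounded, self-adjoint, positive and invertible. A nonempty closed convex set $F$ is the solution set of a problem satisfying (A1)–(A4) if and only if*
$$Ex+(I-E)y\in F\tag{3.8}$$
*for all $x,y\in F$ and all spectral projections $E$ of $G$. In this case the limit $Q_F0$ minimizes $\langle h(G)x,x\rangle$ over $F$ for every bounded Borel function $h\ge0$.*

*Proof.* Take $p_0=p_1=2$, so that $j_0=I$ and $j_1=G$. Let $F$ be a solution set, $Q=Q_F$, and let $D$ be a tangent cone of $F$. Put $K=G(I+G)^{-1}$. By Lemma 2.4, $D$ is invariant under $K$ and under $I-K=(I+G)^{-1}$. Hence it is invariant under the Bernstein polynomials
$$\sum_{m=0}^nh(m/n)\binom nmK^m(I-K)^{n-m},\qquad h\ge0.$$
So it is invariant under $h(K)$ for every continuous $h\ge0$ on $[0,1]$. Approximation in $L^2$ of the spectral measure of a given vector extends this to bounded Borel $h\ge0$. Since $G$ and $K$ have the same bounded Borel functions, (2.4) yields
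$$\langle u-Qu,\;h(G)(y-Qu)\rangle\le0\qquad(u\in X,\ y\in F).$$
With $u=0$, this proves the assertion about minimization. For $u=Ex+(I-E)y$ with $x,y\in F$, it gives
$$N_0(u-Qu)^2=\langle u-Qu,E(x-Qu)\rangle+\langle u-Qu,(I-E)(y-Qu)\rangle\le0.$$
This proves (3.8).

Conversely, assume (3.8), and let $P$ be the metric projection onto $F$ for $N_0$. For $y\in F$ we have $Pu+E(y-Pu)\in F$, so $\langle u-Pu,E(y-Pu)\rangle\le0$. The operator $G$ is a norm limit of nonnegative combinations of its spectral projections. Hence $P$ is also the metric projection for $N_1$, and it is doubly nonexpansive. □

Now let $N_0,N_1$ be arbitrary smooth, strictly convex norms on $\mathbb R^n$. Call $\xi\ne0$ *critical* if $j_0\xi$ and $j_1\xi$ are proportional. Equivalently, $\xi$ is a critical point of $N_1/N_0$.

**Theorem 3.5.** *Let $N_0,N_1$ be smooth, strictly convex norms on $\mathbb R^n$. Consider the problems satisfying (A1)–(A4) whose solution set $\Omega$ contains no line.*

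(a) *Every tangent cone of $\Omega$ is generated, as a convex cone, by the critical vectors it contains.*

(b) *The limit $Q_\Omega0$ has least Euclidean norm in $\Omega$ for every such problem if and only if $j_0\xi$ is a multiple of $\xi$ for every critical $\xi$.*

(c) *If the critical vectors lie on finitely many lines, then $\Omega$ is a polyhedron.*

*Proof.* The class of double retracts is stable under three operations.

First, it is stable under $F\mapsto x+cF$ for real $c\ne0$, by conjugating the retraction.

Second, it is stable under nonempty finite intersections. Indeed, strict convexity shows that the fixed point set of $(Q_F+Q_{F'})/2$ is $F\cap F'$ when this set is nonempty, and Lemma 2.3 applies.

Third, it is stable under passage to a tangent cone. If $0\in F$, a subsequence of the mappings $x\mapsto mQ_F(x/m)$ converges pointwise by the Arzelà–Ascoli theorem. The limit is a doubly nonexpansive retraction onto $D_0$.

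(a) Translate so that the point under consideration is $0$. Let $W$ be the span of $\Omega$; we may assume $W\ne\{0\}$. Within $W$, the set $\Omega$ is the intersection of its supporting half-spaces at the boundary points where the supporting hyperplane is unique [13, Theorem 18.8]. The tangent cone at such a point has the form $\{y\in W:\ell(y)\le0\}$. Since $\Omega$ contains no line, these functionals $\ell$ span $W^*$. Choose a basis $\ell_1,\dots,\ell_m$ among them.

The half-spaces $\{y\in W:\pm\ell_i(y)\le0\}$ are double retracts. So are the $2^m$ orthants $O$ that they determine, and so are the cones $Z=D_0\cap O$. These cones cover $D_0$. Each of them is closed and contains no line, so it is generated by its extreme rays [13, Theorem 18.5].

Let $\xi$ span an extreme ray of $Z$. Then $Z\cap(\xi-Z)=[0,\xi]$ is a double retract. So is its tangent cone at $\xi/2$, which is the line $\mathbb R\xi$. Applying (2.4) to this line gives
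$$\mathbb R^n=\mathbb R\xi+(\ker j_0\xi\cap\ker j_1\xi).$$
The two kernels therefore coincide, and $\xi$ is critical.

(b) Suppose that the condition holds, and let $z=Q_\Omega0$. For a critical $\xi\in D_z$, the vector $j_0\xi$ is a positive multiple of $\xi$, so (2.4) gives $\langle z,\xi\rangle\ge0$. By (a), $\langle z,y-z\rangle\ge0$ for all $y\in\Omega$. Thus $z$ has least Euclidean norm.

Conversely, let $\xi$ be critical, with $j_0\xi$ not a multiple of $\xi$. Choose $z$ with $\langle z,j_0\xi\rangle=0$ and $\langle z,\xi\rangle\ne0$. The functional $\ell=j_i\xi/\langle\xi,j_i\xi\rangle$ does not depend on $i$, and $|\ell(x)|N_i(\xi)\le N_i(x)$. Hence
$$x\mapsto z+\max\{-1,\min\{1,\ell(x)\}\}\,\xi$$
is a doubly nonexpansive retraction onto $F=z+[-\xi,\xi]$. By (2.2), $Q_F0=z$. This point does not have least Euclidean norm in $F$.

(c) By (a), $\Omega$ has only finitely many different tangent cones. So only finitely many half-spaces occur in the representation of $\Omega$ used above. □

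**Remark 3.6.** One exponent is not enough in Theorem 3.2. Take $N_0=N_1=\|\cdot\|_p$ on $\mathbb R^2$, with $p\ne2$. Use $\xi=(1,2)$ and $z=(2^{p-1},-1)$ in the proof of Theorem 3.5(b). The algorithms converge to $z$. The derivative of $\|z+s\xi\|_r^r/r$ at $s=0$ is $2^{(p-1)(r-1)}-2$, which vanishes neither for $r=2$ nor for $r=p$.

**Remark 3.7.** The extrapolation in Theorem 3.2 concerns the limit retraction and does not extend to the operators. Let $2<p<q$, $u=(2,-1,-1)$ and $\mathbf 1=(1,1,1)$. On $C=\mathbb R^2\times\mathbb R^3$ take $A=B=0$ and
$$S(x,y)=\big(2^{-1/p}(x_1,x_1),\ u+\tfrac13(y_1+y_2+y_3)\mathbf 1\big).$$
The Lipschitz constant of $S$ in $\ell^r$ is $\max\{1,2^{1/r-1/p}\}$. So $S$ is doubly nonexpansive, but it is not nonexpansive in $\ell^2$. Here $\Omega=\{0\}\times(u+\mathbb R\mathbf 1)$, and the limit is $(0,u)$. For $1<r<\infty$, this point minimizes the $\ell^r$ norm on $\Omega$ only when $r=2$.

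Taking $S=I$, $A=0$ and $\lambda=1$ in (1.1) gives a statement about Tikhonov regularization.

**Corollary 3.8.** *Let $X=L^p\cap L^q$, $1<p<q<\infty$. Let $B$ satisfy (A3) with $C=X$, and suppose that $B$ has a zero in $L^2$. Then the solution of $0\in Bx_t+tx_t$ converges in $X$, as $t\to0+$, to the zero of $B$ of least $L^2$ norm.*

## 4. Applications

We first apply Theorem 3.2 to metric projections, and obtain a nonlinear counterpart of the theorem of Andô recalled in Remark 1.4.

**Theorem 4.1.** *Let $P$ be the metric projection of $L^2$ onto a nonempty closed convex set $F$. If*
$$\|Px-Py\|_r\le\|x-y\|_r\qquad(x,y\in L^2)$$
*holds for one $r\in(1,\infty)\setminus\{2\}$, then it holds for every $r\in[1,\infty]$.*

*Proof.* We may assume $0\in F$. Then $P$ restricts to a doubly nonexpansive retraction of $X=L^2\cap L^r$ onto $F\cap X$. It satisfies (2.2) for the exponent $2$, so it equals $Q_{F\cap X}$. By Theorems 3.1 and 3.2, it is nonexpansive on $X$ for every $\|\cdot\|_s$.

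For $x,y\in L^2$, put $x_n=\psi_{1/n,n}[x]$ and $y_n=x_n+\psi_{1/n,n}[y-x]$. These elements belong to $X$ and tend to $x$ and $y$ in $L^2$. Moreover, $\|x_n-y_n\|_s\le\|x-y\|_s$. The conclusion follows from the lower semicontinuity of $\|\cdot\|_s$ on $L^2$. □

In $\mathbb R^n$ the solution sets can be listed explicitly. The next result should be compared with the description in [9] for a single exponent, which allows curved boundaries. Its combinatorial step is of a kind familiar from bisubmodular polyhedra [1].

**Theorem 4.2.** *Equip $\mathbb R^n$ with the norms of $\ell^p$ and $\ell^q$, $1<p<q<\infty$. The solution sets of problems satisfying (A1)–(A4) are exactly the nonempty sets defined by inequalities*
$$\varepsilon x_i+\delta x_l\le c,\qquad\varepsilon,\delta\in\{-1,1\},\quad 1\le i,l\le n,\quad c\in\mathbb R.\tag{4.1}$$
*In particular, they are polyhedra with at most $2n^2$ facets.*

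*Proof.* In each coordinate, the operation in (3.6) is the function $\kappa(s,t)=\max\{s-k,\min\{t,s+k\}\}$. This function is odd and nondecreasing in both variables, and it commutes with translations. Hence it preserves (4.1), and Theorem 3.3 shows that all these sets occur.

Conversely, a closed convex set $\Omega$ equals $\bigcap_{z\in\Omega}(z+D_z)$. So it suffices to describe each tangent cone $D$ of a solution set by inequalities (4.1) with $c=0$. Every vector $x$ is a nonnegative combination of the sign vectors $\chi_k[x]$. By (3.5), $D$ is therefore generated by $\Sigma=D\cap\{-1,0,1\}^n$.

Let $x$ satisfy all inequalities (4.1) with $c=0$ that hold on $D$. We must show that $x\in D$. Each $\chi_k[x]$ satisfies the same inequalities, so we may assume that $x$ is a nonzero sign vector.

Fix $i$ with $x_i\neq0$. The set $\Sigma_i=\{y\in\Sigma:y_i=x_i\}$ is nonempty, since otherwise $x_iy_i\le0$ would hold for all $y\in D$. Put
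$$\sigma^i=\chi_{|\Sigma_i|}\Big[\sum_{y\in\Sigma_i}y\Big]\in\Sigma_i.$$
If $\sigma^i_l\ne0$, then every member of $\Sigma_i$ has $l$-th coordinate $\sigma^i_l$. We claim that in this case $x_iy_i\le\sigma^i_ly_l$ for all $y\in\Sigma$. A violation would require $y_i=0$ and $y_l=-\sigma^i_l$. But then $\chi_1[y+\sigma^i]$ would be a member of $\Sigma_i$ with $l$-th coordinate $0$, which is impossible.

The inequality therefore holds on $D$, and so at $y=x$. This gives $x_l=\sigma_l^i$ whenever $\sigma^i_l\ne0$. Summing over the $i$ with $x_i\ne0$, we obtain $x=\chi_1[\sum_i\sigma^i]\in D$. □

The two norms may also carry different weights.

**Corollary 4.3.** *Let $\mu$ be $\sigma$-finite, let $w_0,w_1$ be positive, finite measurable functions, and let $1<p<q<\infty$. Assume (A1)–(A4) in $X=L^p(w_0\mu)\cap L^q(w_1\mu)$. Then the limit in Theorem 3.1 is the unique minimizer over $\Omega$ of*
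$$\int|x|^2\,w_0^{(q-2)/(q-p)}\,w_1^{(2-p)/(q-p)}\,d\mu,$$
*provided that this integral is finite for some $x\in\Omega$.*

*Proof.* Put $h=(w_1/w_0)^{1/(q-p)}$ and $dm=w_0h^{-p}\,d\mu$. Multiplication by $h$ maps the two spaces isometrically onto $L^p(m)$ and $L^q(m)$. The displayed integral is $\|hx\|_{L^2(m)}^2$. Since (1.1) and (1.2) commute with linear changes of variable, Theorem 3.2 applies. □

Finally, Theorem 3.5 shows that the selection of the least squares solution is not confined to power norms.

**Corollary 4.4.** *Let $\varphi_0,\varphi_1$ be increasing homeomorphisms of $[0,\infty)$. Suppose that, for some $r>0$, the function $\varphi_0(s)/s^r$ is strictly decreasing and $\varphi_1(s)/s^r$ is nondecreasing. Let $N_i$ be the Luxemburg norm on $\mathbb R^n$ of the Orlicz function $s\mapsto\int_0^s\varphi_i$. If (A1)–(A4) hold and $\Omega$ contains no line, then $\Omega$ is a polyhedron, and the algorithms of Theorem 3.1 converge to its element of least Euclidean norm.*

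*Proof.* The norms are smooth and strictly convex. The vector $j_i\xi$ is proportional to the vector with coordinates $\operatorname{sgn}(\xi_k)\,\varphi_i(|\xi_k|/N_i(\xi))$. If $|\xi_k|>|\xi_l|>0$, then
$$\frac{|(j_0\xi)_k|}{|(j_0\xi)_l|}<\Big|\frac{\xi_k}{\xi_l}\Big|^r\le\frac{|(j_1\xi)_k|}{|(j_1\xi)_l|},$$
so $\xi$ is not critical. Thus every critical $\xi$ is a multiple of a sign vector, and for such $\xi$ the vector $j_0\xi$ is a multiple of $\xi$. Parts (b) and (c) of Theorem 3.5 complete the proof. □
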